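# How Much Memory Does Stochastic Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the last iterate of a stochastic gradient method can be when each step depends only on the last $M$ gradients. For smooth weakly-quasi-convex objectives with bounded noise variance, the best worst-case error after $T$ steps is of order $\min\{T^{-1/3},M^{-1/2}\}$, up to a factor $\log^2(eT/M)$. The lower bound allows nonlinear, time-varying update rules that know all problem parameters. Memory therefore leaves the exponent unchanged until it spans about $T^{2/3}$ steps, and the optimal rate $T^{-1/2}$ requires it to span a constant fraction of the run. In particular, Adam with fixed decay factors cannot beat the exponent $1/3$. For nonnegative weighted averages of past gradients we obtain the trade-off without logarithms. Polynomial forgetting attains the optimal rate, and no superpolynomial forgetting does.

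## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{P}$$

where a method receives $T$ stochastic gradients $g_0,\dots,g_{T-1}$ and reports its last iterate $x_T$. The simplest way to reuse old gradients is the Heavy-ball recursion

$$x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\eta_kg_k,\qquad x_{-1}=x_0. \tag{HB}$$

Orvieto, Kohler and Lucchi (2019) describe such methods through an increasing *memory function* $\mathfrak m$ with $\mathfrak m(0)=0$. In discrete time, the choice $\beta_k=\mathfrak m(k)/\mathfrak m(k+1)$, $\eta_k=\eta(1-\beta_k)$ makes each step proportional to an average of past gradients with weights $\mathfrak m(j+1)-\mathfrak m(j)$. Exponential $\mathfrak m$ corresponds to classical momentum. Polynomial $\mathfrak m$ gives their algorithm

$$x_{k+1}=x_k+\frac{k}{k+p}(x_k-x_{k-1})-\frac{p}{k+p}\,\eta g_k. \tag{MemSGD-p}$$

Their continuous-time analysis of weakly-quasi-convex functions controls the final point under polynomial forgetting, but only a randomly chosen point under exponential forgetting. This suggests that long memory is more stable, although a comparison of upper bounds cannot prove it. A better schedule, or a nonlinear use of recent gradients, might close the gap. We therefore ask: *how long must a method remember its gradients in order to be optimal?*

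Our contributions are the following.

1. We prove a lower bound for nonlinear update rules with memory $M$ (Sec. 4.1). At high confidence it also covers random schedules and randomly selected iterates.
2. For weighted averages of gradients we remove the logarithms, using only bounded independent noise. This rules out every superpolynomial memory function (Sec. 4.2).
3. We show that MemSGD-p has an optimal last iterate without convexity, and that the lower bounds are attained for every $M$ (Sec. 4.3).
4. We apply the lower bound to Adam and related methods (Sec. 5).

The main proofs are in the appendix.

## 2 RELATED WORK

| Method | Output | Error | Reference |
|---|---|---|---|
| SGD | random iterate | $O(T^{-1/2})$ | Jin (2020) |
| SGD | last iterate | $O(T^{-1/3})$ | Orvieto and Lucchi (2019) |
| Best nonlinear rule with memory $M$ | last iterate | $\tilde\Theta(\min\{T^{-1/3},M^{-1/2}\})$ | Cor. 4.5 |
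| Best weighted average with half-life $M$ | last iterate | $\Theta(\min\{T^{-1/3},M^{-1/2}\})$ | Cor. 4.5 |

*Table 1: Expected suboptimality on smooth weakly-quasi-convex functions.*

**Memory in convex settings.** Memory functions go back to Cabot et al. (2009) and Gadat and Panloup (2014). Increasing momentum gives last-iterate guarantees on convex problems (Orvieto et al., 2019; Sebbouh et al., 2021; Li et al., 2022). Its advantage over SGD in the noise term is only logarithmic (Harvey et al., 2019; Kornowski and Shamir, 2026), and disappears when the schedule may depend on $T$ (Jain et al., 2019; Liu and Zhou, 2024). No method beats $T^{-1/2}$ (Nemirovski and Yudin, 1983).

**Weakly-quasi-convex settings.** This class, also called quasar-convex, arises in learning dynamical systems (Hardt et al., 2018). Averaging iterates is not justified here, because Jensen's inequality fails. Orvieto and Lucchi (2019) and Fontaine et al. (2021) prove last-iterate upper bounds for SGD.

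**Lower bounds.** Ma and Zhang (2026) and Kuruzov et al. (2026) study how restricted momentum or memory obstructs acceleration with exact gradients. Marsden et al. (2022) restrict the number of stored bits. We restrict how long a gradient influences the steps, which is a different resource: MemSGD-p stores only two vectors.

Our constructions borrow two ideas. Placing perturbations in fresh coordinates follows Harvey et al. (2019) and Drori and Shamir (2020). Encoding a small gradient in rare large responses follows Reddi et al. (2018) and Arjevani et al. (2023).

## 3 METHODS WITH LIMITED MEMORY

An *instance* consists of an objective, a starting point and a gradient oracle. Write $\mathbb E_k$ for expectation given everything that precedes $g_k$, and $f^*=f(x^*)$. We assume:

**(H0)** $\mathbb E_kg_k=\nabla f(x_k)$ and $\mathbb E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2$.

**(H1)** $\nabla f$ is $L$-Lipschitz. There are $\tau\in(0,1]$ and a global minimizer $x^*$ with $\|x_0-x^*\|\le D$ such that
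$$\langle\nabla f(x),x-x^*\rangle\ge\tau\,(f(x)-f^*)\quad\text{for all }x.$$

All our hard instances are *star-convex*, meaning that $\tau=1$. Methods may depend on $T,L,D,\sigma,\tau$ and $d$.

### 3.1 WINDOWS AND FADING MEMORY

**Definition.** A *window rule* of length $M$ is a recursion
$$x_{k+1}=x_k+\Phi_k(g_{k-M+1},\dots,g_k),$$
where the $\Phi_k$ are arbitrary maps and $g_j=0$ for $j<0$.

- It is *$R$-bounded* if $\|\Phi_k\|\le R$ whenever all arguments have norm at most $16\sigma\sqrt T$.
- It is *symmetric* if permuting coordinates or flipping their signs in all arguments transforms $\Phi_k$ in the same way.

Exponential averages never forget completely, so we also allow a small error.

**Definition.** A deterministic method that maps $(g_0,\dots,g_{k-1})$ to $x_k-x_0$ has *fading memory $M$* if some symmetric window rule of length $M$, given the same start and gradients, has iterates $\tilde x_k$ with
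$$\|x_k-\tilde x_k\|_\infty\le D/(64T)\qquad(k\le T)$$
whenever all $\|g_j\|\le16\sigma\sqrt T$.

### 3.2 WEIGHTED AVERAGES

**Definition.** A *weighted-average method* has iterates
$$x_k=x_0-\sum_{j<k}W(k,j)g_j,$$
with fixed scalars $W(k,j)\ge0$ that are nondecreasing in $k$. It has *half-life $M$* if $W(\min\{j+M,T\},j)\ge W(T,j)/2$ for all $j<T$.

Thus each gradient delivers at least half of its total effect within $M$ steps. The weights need not be normalized.

For (HB) with $\eta_k,\beta_k\ge0$, the weight of $g_j$ in step $i$ is $\eta_j\beta_{j+1}\cdots\beta_i$. If every product of $M$ consecutive $\beta_k$ is at most $1/2$, shifting the sum over $i$ by $M$ shows that the half-life is $M$, whatever the stepsizes. This applies when all $\beta_k\le1-1/M$. It also applies when $\beta_k=\mathfrak m(k)/\mathfrak m(k+1)$ and

$$\mathfrak m(i+M)\ge2\,\mathfrak m(i)\qquad(1\le i\le T-M). \tag{1}$$

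## 4 ANALYSIS

For $1\le M\le T$, define
$$M_*=\Big(\frac{\sigma T}{LD}\Big)^{2/3},\qquad \bar M=\max\{M,\lceil M_*\rceil\},\qquad \mathcal R(M)=\frac{\sigma D}{\sqrt{\bar M}}.$$
We assume throughout that $\max\{1,(LD/\sigma)^2\}\le M_*\le T$, which holds for all large $T$. Then
$$\mathcal R(M)\asymp\min\Big\{\Big(\frac{LD^4\sigma^2}{T}\Big)^{1/3},\ \frac{\sigma D}{\sqrt M}\Big\}.$$

### 4.1 ARBITRARY FORGETTING

**Theorem 4.1.** There is an absolute constant $c>0$ for which the following holds. Say that a run *fails* if
$$f(x_T)-f^*\ge\frac{c\,\mathcal R(M)}{\log^2(eT/\bar M)}.$$

**(a)** For every $R$ and all sufficiently large $d$, each $R$-bounded window rule of length $M$ on $\mathbb R^d$ fails with probability at least $c$ on some star-convex instance.

**(b)** There is a family of at most $3T/\bar M$ star-convex instances, in dimension $O\big((T/\bar M)\log(eT/\bar M)\big)$, such that each method with fading memory $M$ fails on one of them with probability at least $c$.

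**(c)** A method drawn from any distribution over methods with fading memory $M$ fails on one fixed member of that family with probability at least $c\bar M/(3T)$.

The idea is that $M$ noisy gradients cannot reveal a slope much smaller than $\sigma/\sqrt M$. A rule that moves far enough along a useful direction must then also move along directions that carry only noise. Our objective has a small step followed by a plateau in each such direction. Once the iterate is on the plateau and the rule has forgotten how it arrived, nothing leads it back. These small climbs accumulate faster than useful progress.

Part (c) includes reporting an iterate whose index is drawn independently of the gradients, since this amounts to stopping at a random time. For large $T$, such a method obeys the same lower bound at confidence $1-1/T$.

### 4.2 SUPERPOLYNOMIAL FORGETTING

**Theorem 4.2.** For each weighted-average method with half-life $M$, there is a star-convex instance in dimension $T+1$ on which, with probability one,
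$$f(x_T)-f^*\ge\mathcal R(M)/864.$$
The oracle returns $g_k=\nabla f(x_k)\pm\sigma e_k$, with independent fair signs and orthonormal $e_k$.

**Corollary 4.3.** Fix $L,D,\sigma$. Let $\mathfrak m$ be a $C^1$ memory function with $t\,\dot{\mathfrak m}(t)/\mathfrak m(t)\to\infty$. Then (HB) with $\beta_k=\mathfrak m(k)/\mathfrak m(k+1)$ has worst-case error $\omega(T^{-1/2})$, even with nonnegative stepsizes chosen separately for each $T$. For $\mathfrak m(t)=e^{t^\alpha}-1$ with $0<\alpha\le1$, the error is $\Omega(T^{-\max\{1/3,(1-\alpha)/2\}})$.

*Proof.* For $1\le i\le T-M$, integrating over $[i+M/2,i+M]$ gives
$$\log\frac{\mathfrak m(i+M)}{\mathfrak m(i)}\ge\frac M{2T}\inf_{t\ge M/2}\frac{t\,\dot{\mathfrak m}(t)}{\mathfrak m(t)}.$$
Hence, for each $\delta\in(0,1)$, condition (1) holds with $M=\lceil\delta T\rceil$ for all large $T$. In the second case, $\dot{\mathfrak m}/\mathfrak m\ge\alpha T^{\alpha-1}$ on $(0,T]$, so (1) holds with $M=\lceil T^{1-\alpha}/\alpha\rceil$. Apply Theorem 4.2. ∎

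### 4.3 POLYNOMIAL FORGETTING

The discrete analysis of Orvieto et al. (2019) requires convexity. The next result removes that requirement.

**Theorem 4.4.** Assume (H0), (H1) and $p\ge2+2/\tau$.

**(a)** If $0<\eta\le1/(pL)$, then MemSGD-p satisfies, for every $k$,
$$\mathbb E[f(x_k)-f^*]\le\frac{pD^2}{2\eta(k+1)}+\frac{p\eta\sigma^2}{2}.$$

**(b)** Suppose $\ell=\log(1/\delta)\ge1$ and $\lambda=\sigma\sqrt{T/\ell}\ge14pLD$. Run MemSGD-p with $\eta=D/(\sigma\sqrt{T\ell})$ and gradients clipped to norm $\lambda$. With probability at least $1-\delta$,
$$f(x_T)-f^*\le25p\,\sigma D\sqrt{\ell/T}.$$

**Corollary 4.5.** Fix $\tau$. Among methods with fading memory $M$, the best worst-case expected error over all dimensions lies between constant multiples of $\mathcal R(M)/\log^2(eT/\bar M)$ and $\mathcal R(M)$. The same holds for window rules of length $M$ that are bounded uniformly in $d$. Among weighted-average methods with half-life $M$, it is $\Theta(\mathcal R(M))$.

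For fixed $L,D,\sigma$, each of these classes attains $O(T^{-1/2})$ if and only if $M=\Omega(T)$.

## 5 CONSEQUENCES FOR ADAPTIVE METHODS

Clipped SGD, normalized SGD and signSGD are symmetric window rules of length one. Accumulating a mini-batch of $M$ gradients gives length $M$.

Adam (Kingma and Ba, 2015) takes the coordinatewise step $-\eta_k\hat m_k/(\sqrt{\hat v_k}+\varepsilon)$. Here $\hat m_k$ and $\hat v_k$ are normalized exponential averages of gradients and squared gradients, with decay factors $\beta_1,\beta_2<1$. Put $K=16\sigma\sqrt T$. Deleting all but the last $M$ terms from both averages gives a symmetric window rule. On gradients of norm at most $K$, this changes each coordinate of the step by at most
$$\eta_k\big(K\beta_1^M/\varepsilon+K^2\beta_2^{M/2}/\varepsilon^2\big).$$
Suppose that $\eta_k$ and $1/\varepsilon$ are bounded by a polynomial in $T$. Then Adam and RMSprop have fading memory $O(\log T/(1-\max\{\beta_1,\beta_2\}))$. With fixed decay factors, their worst-case error is therefore $\Omega(T^{-1/3}/\log^2T)$ for every such schedule.

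The oracle in Theorem 4.1 depends on the history, as (H0) permits. For Adam with positive stepsizes, it can be made to depend on the query point alone. Add one coordinate for each pair consisting of a time and a possible oracle response, and let $f$ ignore these coordinates. When that response occurs at that time, also return $\pm\sigma$ in its coordinate, with a fair sign. Adam moves this coordinate monotonically away from zero without affecting the others, so $x_k$ determines the history. At unreachable points, return the exact gradient. The variance bound only doubles.

## 6 CONCLUSION

On smooth weakly-quasi-convex problems, an optimal last iterate requires memory proportional to the length of the run, and polynomial forgetting supplies it. Above the threshold $M_*$, a method that remembers $M$ gradients is, up to logarithms, no better in the worst case than one that draws only $M$ gradients in total.

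Several questions remain. We do not know whether the logarithms in Theorem 4.1 are necessary. Our instances have growing dimension and noise whose direction changes over time, so they do not settle the case of finite sums with $L$-smooth components. The bounds also leave open whether long memory of second moments alone, as in Adagrad, can replace long memory of the gradients.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Attouch, Chbani, Peypouquet and Redont (2018). Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.*
- Cabot, Engler and Gadat (2009). On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. AMS.*
- Drori and Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML.*
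- Fontaine, De Bortoli and Durmus (2021). Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT.*
- Gadat and Panloup (2014). Long time behaviour and stationary regime of memory gradient diffusions. *Ann. IHP Probab. Stat.*
- Gorbunov, Danilova and Gasnikov (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS.*
- Graham, Rothschild and Spencer (1990). *Ramsey Theory.* Wiley.
- Hardt, Ma and Recht (2018). Gradient descent learns linear dynamical systems. *JMLR.*
- Harvey, Liaw, Plan and Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT.*
- Jain, Nagaraj and Netrapalli (2019). Making the last iterate of SGD information theoretically optimal. *COLT.*
- Jin (2020). On the convergence of first order methods for quasar-convex optimization. arXiv:2010.04937.
- Kingma and Ba (2015). Adam: A method for stochastic optimization. *ICLR.*
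- Kornowski and Shamir (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
- Kuruzov, Dorofeev and Gasnikov (2026). Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
- Li, Liu and Orabona (2022). On the last iterate convergence of momentum methods. *ALT.*
- Liu and Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531.
- Ma and Zhang (2026). A lower bound for the Heavy-Ball method on smooth convex functions. arXiv:2609.08656.
- Marsden, Sharan, Sidford and Valiant (2022). Efficient convex optimization requires superlinear memory. *COLT.*
- Nemirovski and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Orvieto, Kohler and Lucchi (2019). The role of memory in stochastic optimization. *UAI.*
- Orvieto and Lucchi (2019). Continuous-time models for stochastic optimization algorithms. *NeurIPS.*
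- Reddi, Kale and Kumar (2018). On the convergence of Adam and beyond. *ICLR.*
- Sebbouh, Gower and Defazio (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT.*

# Appendix

## A The hard functions

In Appendices A–C we replace $f(x)$ by $f(Dx)/(\sigma D)$, so that $D=\sigma=1$. We also replace $M$ by $\bar M$, which only enlarges each class of methods. We may thus assume

$$M\le T,\qquad T/M^{3/2}\le L. \tag{2}$$

Let $S(s)=6w^5-15w^4+10w^3$ with $w=\min\{(|s|-1)_+,1\}$. This function is even, $C^2$, and nondecreasing in $|s|$. It equals $0$ for $|s|\le1$ and $1$ for $|s|\ge2$, and it satisfies $|S'|\le2$ and $|S''|\le6$. Let $H(u)=\int_0^u\min\{s_+,1\}\,ds$.

For $\gamma>0$, $c_0\in\{0,1\}$, widths $h_i>0$ and slopes $\kappa_i\ge0$, define, on points $x=(r,y)$,
$$C(y)=c_0+\sum_i\kappa_ih_iS(y_i/h_i),\qquad f(r,y)=\gamma H\big(r-e^{-C(y)}\big).$$
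The starting point is always $r=63/64$, $y=0$.

**Lemma A.1.** Suppose $B\ge1$ and $\kappa_i/h_i\le B$ for all $i$.

1. The function $f$ is $12\gamma B$-smooth and star-convex about $x^*=0$, with $f^*=0$.
2. We have $0\le\partial_rf\le\gamma$ and $|\partial_{y_i}f|\le2\gamma\kappa_i$. Moreover, $\partial_{y_i}f=0$ unless $h_i<|y_i|<2h_i$.
3. If $r\le1$ and $C(y)=0$, then $\nabla f=0$.
4. If $r\ge5/7$ and $C(y)\ge1$, then $f\ge\gamma/18$.

*Proof.* The function $C$ is nonnegative and $6B$-smooth, so $\|\nabla C\|^2\le12BC$. For $u=r-e^{-C}$, it follows that
$$\|\nabla u\|^2\le1+12BCe^{-2C}\le4B,\qquad \|\nabla^2u\|\le6B(1+2C)e^{-C}\le8B.$$
Since $H'$ is $1$-Lipschitz with values in $[0,1]$, the gradient $\nabla f=\gamma H'(u)\nabla u$ is $12\gamma B$-Lipschitz. Clearly $f\ge0=f(0)$. As $\langle\nabla C(y),y\rangle\ge0$,
$$\langle\nabla f(x),x\rangle\ge\gamma H'(u)\,r\ge\gamma H'(u)\,u\ge f(x).$$
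Items 2 and 3 follow from the gradient formula. Item 4 follows from $5/7-1/e>1/3$. ∎

**Remark.** These functions have many minimizers, but this is inessential. Adding $\delta(\sqrt{1+\|x\|^2}-1)$ makes the origin the only one. The oracle can add the gradient of this term, multiplied by $1/\delta$, independently with probability $\delta$. Both $L$ and $\sigma^2$ grow by at most $\delta$, and the run is unchanged with probability at least $1-\delta T$.

## B Proof of Theorem 4.2

Index $y$ by $t=0,\dots,T-1$, and let the noise at time $t$ be $\pm1$ in coordinate $y_t$. Put
$$s_t=W(T,t),\qquad\gamma=\frac1{48\sqrt M}.$$
If $\sum_ts_t<1/(4\gamma)$, take $C\equiv1$. Then $r$ decreases by less than $1/4$, and Lemma A.1 with $B=1$ gives the claim.

Otherwise, let $t_0$ be the largest index with $A:=\sum_{t\ge t_0}s_t\ge1/(4\gamma)$. Take $c_0=0$. For $t\ge t_0$ with $s_t>0$, set $t'=\min\{t+M,T\}$ and
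$$\rho_t=\frac{12M^{3/2}}T+\sum_{t<i<t'}s_i,\qquad h_t=\frac{s_t}8,\qquad\kappa_t=\frac{s_t}{8\gamma\rho_t}.$$
All other slopes are zero. Lemma A.1 applies with $B=4T/M$, so $f$ is $L$-smooth by (2).

For $k\le t_0$ we have $\nabla f(x_k)=0$. Hence $r$ decreases during the run by at most $\gamma\sum_{t>t_0}s_t<1/4$.

Now fix $t\ge t_0$ with $s_t>0$. The coordinate $y_t$ is zero through time $t$. After a change of sign if necessary, its value at time $k>t$ is
$$y_t(k)=W(k,t)-\sum_{t<i<k}W(k,i)\,\partial_{y_t}f(x_i).$$
We claim that $y_t(k)\ge2h_t$ for $t'\le k\le T$. By induction on $k$, the terms with $i\ge t'$ vanish. The half-life condition and $|\partial_{y_t}f|\le s_t/(4\rho_t)$ then give $y_t(k)\ge s_t/2-s_t/4=2h_t$.

We have $\sum_t\rho_t\le12M^{3/2}+MA\le2MA$, because $A\ge12\sqrt M$. By Cauchy–Schwarz, at time $T$,
$$C=\frac1{64\gamma}\sum_t\frac{s_t^2}{\rho_t}\ge\frac{A}{128\gamma M}\ge\frac1{512\gamma^2M}\ge1.$$
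Lemma A.1 gives $f(x_T)\ge\gamma/18=1/(864\sqrt M)$. ∎

## C Proof of Theorem 4.1

### C.1 The instances

Set
$$N=\frac TM,\quad J=\lceil\log_2(16N)\rceil\ge4,\quad q=\frac{2^{-8}}M,\quad\kappa=2^{18},\quad\gamma=\frac{\sqrt q}{4\kappa J(J+1)}.$$
Let $h_j=2^{-j}$ for $1\le j\le J$, so that $1/(32N)<h_J\le1/(16N)$.

Take $J+1$ disjoint *groups* of $\lceil N\rceil+1$ coordinates each. The first coordinate of group $0$ is $r$. Every coordinate of group $j\ge1$ is a $y$-coordinate with width $h_j$ and slope $\kappa$. The objective ignores all other coordinates. Lemma A.1 applies with $B=32\kappa N$, and
$$12\gamma B=\frac{96N\sqrt q}{J(J+1)}\le\frac N{\sqrt M}\le L.$$
It suffices to show that $f(x_T)\ge\gamma/18$ with probability bounded below by an absolute constant.

The oracle has a starting time $t_0$. Either $c_0=1$ and $t_0=0$, or $c_0=0$ and $t_0<T$ is a multiple of $M$. There are at most $3N$ such choices.

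Each group has one *live* coordinate. In group $0$ it is always $r$. A time $t$ is *quiet* if $g_{t-M}=\dots=g_{t-1}=0$. At time $t$ the oracle acts as follows.

1. If $t$ is quiet, then in each group $j\ge1$ whose live coordinate has absolute value at least $3h_j$, it retires that coordinate and makes an unused one live.
2. If $t<t_0$, it returns $0$.
3. If $t\ge t_0$, it returns $0$ with probability $1-q$. Otherwise it picks a uniformly random group, with live coordinate $i$, and returns the *kick* $\pm q^{-1/2}e_i$ with probabilities $(1\pm\theta)/2$, where
$$\theta=(J+1)q^{-1/2}\,\partial_if(x_t).$$

By Lemma A.1, $|\theta|\le1/(2J)$. Step 3 has second moment $1$, and it is unbiased whenever $\nabla f(x_t)$ is supported on live coordinates. If this procedure would ever be biased or exhaust a group, the oracle returns exact gradients from then on. Thus (H0) always holds.

### C.2 The shadow sequence

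Kicks have norm $16\sqrt M\le16\sqrt T$. Since retirement occurs only at quiet times, every coordinate kicked at times $k-M+1,\dots,k$ is still live at time $k$.

We use a *shadow* sequence $\tilde x_k$, with $\tilde x_0=x_0$, that has three properties on the coordinates of the groups.

- **(S1)** It differs from $x_k$ by at most $1/(64T)\le h_J/2$ in each coordinate.
- **(S2)** Its $k$-th step moves only coordinates kicked at times $k-M+1,\dots,k$.
- **(S3)** The entries of that step on the live coordinates depend only on $k$ and on the times, groups and signs of those kicks.

For a method with fading memory, use its symmetric window rule. Sign symmetry gives (S2), and permutation symmetry gives (S3). For part (a), the shadow is constructed in C.5.

By (S1) and (S2), an unused coordinate of group $j\ge1$ has absolute value at most $h_j$, and a retired one always has absolute value at least $2h_j$. Neither contributes to the gradient. Before $t_0$ we have $r\le1$ and $C=0$, so the gradient vanishes.

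A *cluster* starts at a quiet time $t$ with $g_t\ne0$, and ends at the next quiet time or at $T$. There are at most $\lceil N\rceil$ clusters. Each retired coordinate must have been live during a cluster, so no group is exhausted. By induction on time, the oracle never switches to exact gradients.

### C.3 Comparing progress with climbing

The *pattern* of a cluster lists the times, groups and signs of its kicks. Let $\Delta_j$ be the displacement of the shadow during the cluster in the live coordinate of group $j$. By (S3), it is a function of the pattern. By (S2), the shadow does not move between clusters.

Call a cluster *short* if it has at most $J$ kicks. A kick is followed by another in the same cluster with probability at most $qM=2^{-8}$. Therefore

$$\Pr(\text{some cluster is not short})\le qT\,2^{-8J}\le2^{-40}. \tag{3}$$

Let $Q_t$ be the law of the pattern of a cluster starting at $t$ when all signs are fair. Given the past and that a cluster starts at $t$, the true probability of a pattern is its $Q_t$-probability times one factor $1\pm\theta$ per kick. For a short pattern, the product of these factors lies in $[1/2,2]$.

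If a short cluster starts at $t$, define its *progress* and its *climb* by
$$P_t=\mathbf 1\{\Delta_0<0\}\min\{|\Delta_0|,1\},\qquad G_t=\mathbf 1\{\Delta_0\ge0\}\sum_{j=1}^Jh_j\mathbf 1\{|\Delta_j|\ge8h_j\}.$$
Otherwise set both to zero. Note that $G_t\le1$ and $G_tP_t=0$. Put $\pi_t=q\,\mathbb E_{Q_t}P_t$ and $\chi_t=q\,\mathbb E_{Q_t}G_t$. Let $P,G,\pi,\chi$ denote the corresponding sums over $t_0\le t<T$.

**Lemma C.1.** Suppose $\pi\le2^{-7}$, and either $c_0=1$ or $\chi\ge2^{-14}$. Then $f(x_T)\ge\gamma/18$ with probability at least $2^{-25}$.

*Proof.* If all clusters are short and $P\le1/4$, then at time $T$,
$$r\ge\tfrac{63}{64}-\tfrac14-\tfrac1{64}>\tfrac57.$$
Each term $h_j$ counted in $G$ comes from a coordinate that starts its cluster below $3h_j$ in absolute value and moves by at least $7h_j$. At the end of the cluster, either this coordinate is retired or the run ends. These coordinates are therefore distinct, and each contributes $\kappa h_j$ to $C$ at time $T$. Thus $C\ge c_0+\kappa G$.

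By Lemma A.1 and (3), it suffices to show that
$$\Pr(P\le1/4,\ c_0+\kappa G\ge1)\ge2^{-24}.$$

At a quiet time $t\ge t_0$, the comparison with $Q_t$ gives

$$\mathbb E_tP_t\le2\pi_t,\qquad\chi_t/2\le\mathbb E_tG_t\le2\chi_t. \tag{4}$$

If $c_0=1$, Markov's inequality gives $\Pr(P>1/4)\le8\pi\le1/16$, and we are done.

Now let $\chi\ge2^{-14}$. Each time is quiet with probability at least $1-qM\ge1/2$, so $\mathbb EG\ge\chi/4$. At a quiet time all earlier clusters are complete, and at other times $P_t=G_t=0$. Conditioning at the later of two times and applying (4) therefore gives
$$\mathbb E[GP]\le4\chi\pi,\qquad\mathbb E[G^2]\le2\chi+4\chi^2.$$
The variable $Z=G\,\mathbf 1\{P\le1/4\}$ satisfies $Z\ge G-4GP$. Hence $\mathbb EZ\ge\chi/4-16\chi\pi\ge\chi/8$. By the Paley–Zygmund inequality,
$$\Pr(Z\ge\chi/16)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb E[Z^2]}\ge\frac{\chi}{512(1+2\chi)}\ge2^{-24}.$$
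On this event, $P\le1/4$ and $\kappa G\ge1$. ∎

### C.4 Choosing the instance

The laws $Q_t$ and the map from patterns to displacements do not depend on the objective or on $t_0$. We may therefore choose which group carries $r$, whether to reflect the $r$-axis, and how to assign the widths to the other groups. Define
$$\mu_j(s)=q\sum_{s\le t<T}\mathbb E_{Q_t}\big[\min\{|\Delta_j|,1\}\,\mathbf 1\{\text{short}\}\big].$$

If $\mu_j(0)<2^{-8}$ for some $j$, put $r$ in that group and take $c_0=1$, $t_0=0$. Then $\pi<2^{-8}$, and Lemma C.1 applies.

Otherwise take $c_0=0$, and let $t_0$ be the largest multiple of $M$ with $\min_j\mu_j(t_0)\ge2^{-8}$. Some group has $\mu_j(t_0+M)<2^{-8}$, and hence $\mu_j(t_0)\le2^{-8}+qM=2^{-7}$. Relabel it as group $0$. Then $\pi\le2^{-7}$ for either orientation of $r$.

For $s\ge0$ we have

$$\sum_{l=1}^Jh_l\mathbf 1\{s\ge8h_l\}\ge\frac{\min\{s,1\}-8h_J}{16}. \tag{5}$$

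Indeed, if $s\ge8h_J$, the largest counted width either equals $1/2$ or exceeds $s/16$.

Now average $\chi$ over the two orientations of $r$ and the $J$ cyclic assignments of widths to groups $1,\dots,J$. The indicator $\mathbf 1\{\Delta_0\ge0\}$ equals one for at least one orientation, and each group receives each width once. By (5), the average is at least
$$\frac1{2J}\sum_{j=1}^J\frac{\mu_j(t_0)-8h_JqT}{16}\ge\frac{2^{-8}-2^{-9}}{32}=2^{-14}.$$
So Lemma C.1 applies to one of these choices.

For a symmetric rule, all labelings and orientations give the same $\pi$ and $\chi$. Only the at most $3N$ choices of $(c_0,t_0)$ are then needed. This proves (b). Summing failure probabilities over the family and averaging over the method proves (c).

### C.5 Rules without symmetry

For (a), it remains to find groups on which an $R$-bounded rule has a shadow. Let $a=1/(64T^2)$. Define the shadow by rounding each entry of each step toward zero, to a multiple of $a$. This gives (S1).

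Let $I$ be a set of at most $J+1$ coordinates. Say that $I$ *disturbs* $i\notin I$ if some rounded $\Phi_k$, with $k<T$, moves coordinate $i$ on a window made of zeros and kicks in $I$. The number of coordinates that $I$ disturbs is at most
$$T(2J+3)^MR^2/a^2,$$
which is independent of $d$. For any fixed $n$, a union bound therefore shows that a uniformly random set $V$ of $(J+1)n$ coordinates has the following property with probability tending to one as $d\to\infty$: no such $I\subset V$ disturbs an element of $V$. Fix such a $V$. Property (S2) holds on it.

Split $V$ into sets $V_0,\dots,V_J$ of size $n$. Colour each tuple $(i_0,\dots,i_J)\in V_0\times\dots\times V_J$ by the table of rounded step entries on that tuple. The table ranges over all $k<T$ and all windows of zeros and kicks in the tuple, described by groups and signs. The number of colours is bounded independently of $n$ and $d$.

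The product Ramsey theorem (Graham et al., 1990) states that, for a fixed number of factors and colours and any $n'$, every colouring of a product of sufficiently large sets is constant on a product of subsets of size $n'$. Choose $n$ large enough for $n'=\lceil N\rceil+1$, and use these subsets as the groups. Then (S3) holds, and C.2–C.4 prove (a). ∎

## D Convergence rates for polynomial forgetting

Translate so that $x^*=0$. Put $b=p-2$, $v_k=x_k-x_{k-1}$ and $F_k=f(x_k)-f^*$. Define
$$z_k=bx_k+kv_k,\qquad w_k=z_k-p\eta\nabla f(x_k),$$
$$\mathcal E_k=\|z_k+v_k\|^2+b\|x_{k-1}\|^2+2p\eta kF_{k-1}.$$
This is an energy of the type used by Orvieto et al. (2019), with an extra distance term as in Attouch et al. (2018). The extra term supplies the dissipation that replaces convexity. Note that $\mathcal E_0\le p^2D^2$.

**Lemma D.1 (Master inequality).** Assume (H1), $b\tau\ge2$ and $p\eta L\le1$. If MemSGD-p uses the vector $\nabla f(x_k)+\xi_k$ at step $k$, then

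$$\|w_k\|^2+b\|x_k\|^2+2p\eta(k+1)F_k\le\mathcal E_k, \tag{6}$$

$$\mathcal E_{k+1}\le\mathcal E_k-2p\eta\langle\xi_k,w_k\rangle+p^2\eta^2\|\xi_k\|^2. \tag{7}$$

*Proof.* Expanding the squares gives
$$\|z_k+v_k\|^2+b\|x_{k-1}\|^2=\|z_k\|^2+b\|x_k\|^2+(2k+b+1)\|v_k\|^2.$$
By (H1), $\|\nabla f(x_k)\|^2\le2LF_k$ and
$$\langle\nabla f(x_k),z_k\rangle\ge2F_k+k(F_k-F_{k-1})-\tfrac{kL}2\|v_k\|^2.$$
Since $p\eta L\le1$, these imply
$$\|w_k\|^2\le\|z_k\|^2+k\|v_k\|^2-2p\eta(k+1)F_k+2p\eta kF_{k-1}.$$
Together with the first identity, this proves (6).

The recursion gives $z_{k+1}+v_{k+1}=bx_k+(k+p)v_{k+1}=w_k-p\eta\xi_k$. Substituting this into $\mathcal E_{k+1}$ and using (6) proves (7). ∎

**Proof of Theorem 4.4(a).** By (7) and (H0), $\mathbb E\mathcal E_k\le p^2D^2+kp^2\eta^2\sigma^2$. Now apply (6). ∎

**Proof of Theorem 4.4(b).** We follow the clipping argument of Gorbunov et al. (2020). The assumptions give $p\eta L=pLD/(\lambda\ell)\le1$.

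Let $\nu$ be the first $k$ with $\mathcal E_k>49p^2D^2$. For $k<\nu$, inequality (6) gives $\|w_k\|\le7pD$ and $\|\nabla f(x_k)\|\le7pLD\le\lambda/2$.

Let $\xi_k$ be the clipped gradient minus $\nabla f(x_k)$. For $k<\nu$, clipping is the projection onto a ball containing $\nabla f(x_k)$. Hence $\|\xi_k\|\le2\lambda$ and $\mathbb E_k\|\xi_k\|^2\le\sigma^2$. With $n_k=\|g_k-\nabla f(x_k)\|$, clipping changes $g_k$ by at most $(n_k-\lambda/2)_+\le n_k^2/(2\lambda)$. Thus $\|\mathbb E_k\xi_k\|\le\sigma^2/(2\lambda)$.

Define
$$Y_k=\mathbf 1\{k<\nu\}\,\frac{-2p\eta\langle\xi_k,w_k\rangle+p^2\eta^2\|\xi_k\|^2}{p^2D^2}.$$
For $k<\nu$ we have $\eta\|\xi_k\|/D\le2/\ell\le2$, and so $|Y_k|\le16\eta\|\xi_k\|/D$. The bounds above yield
$$|Y_k|\le\frac{32}\ell,\qquad\mathbb E_kY_k\le\frac8T,\qquad\mathbb E_kY_k^2\le\frac{256}{T\ell}.$$
Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain $\mathbb E_ke^{\ell Y_k/32}\le e^{\ell/(2T)}$.

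By (7), the event $\nu\le T$ implies $\sum_{k<T}Y_k>48$. Its probability is therefore at most $e^{\ell/2-3\ell/2}=\delta$. Outside this event, (6) gives
$$F_T\le\frac{49pD^2}{2\eta T}\le25p\,\sigma D\sqrt{\ell/T}.\qquad∎$$

**Proof of Corollary 4.5.** The lower bounds are Theorems 4.1 and 4.2.

If $M\ge M_*$, run MemSGD-p for $M$ steps and then stop, using $p=2+2/\tau$ and $\eta=\min\{1/(pL),D/(\sigma\sqrt M)\}$. This method belongs to all three classes. By Theorem 4.4(a), its expected error is at most
$$\frac{p^2LD^2}{2M}+\frac{p\,\sigma D}{\sqrt M}=O_\tau(\mathcal R(M)),$$
where we used $M\ge(LD/\sigma)^2$.

If $M<M_*$, use SGD with $\eta=\tau/(2LM_*)$, which also belongs to all three classes. We recall the standard bound (cf. Orvieto and Lucchi, 2019). Assumptions (H0) and (H1) give
$$\mathbb E\|x_{k+1}\|^2\le\mathbb E\|x_k\|^2-\eta\tau\,\mathbb EF_k+\eta^2\sigma^2,\qquad\mathbb EF_{k+1}\le\mathbb EF_k+\tfrac12L\eta^2\sigma^2.$$
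The first inequality bounds the average of $\mathbb EF_k$ over $k<T$. The second compares $\mathbb EF_T$ with that average. Together they give
$$\mathbb EF_T\le\frac{D^2}{\tau\eta T}+\frac{\eta\sigma^2}\tau+\frac{TL\eta^2\sigma^2}2\le\frac{3\sigma D}{\tau^2\sqrt{M_*}}.$$

Finally, put $N=T/\bar M$. The lower bound of Theorem 4.1 is of order
$$\frac{\sigma D}{\sqrt T}\cdot\frac{\sqrt N}{\log^2(eN)},$$
which is $O(T^{-1/2})$ only if $N$ is bounded. Since $M_*=o(T)$, this forces $M=\Omega(T)$. The converse follows from the upper bound for $M\ge M_*$. ∎
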